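# How Far Beyond Freshness? A Square Law for Status Updates with Expiring Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmed, Ghosh, Wang and Shroff schedule status updates by their expiration times and report up to 50% more reward than age-based baselines. We ask how large the advantage can be in their coupon-collector model. A slot with a valid sample earns reward 1, each attempt has a fixed cost, and the channel is memoryless with acknowledgments. Both kinds of scheduler send the same buffered sample and differ only in timing. Let $L^*$ and $L_A$ be one minus the best expiration-aware and age-based average rewards. We (i) prove that $L^*\ge L_A^2/2$ for stationary lifetimes, and that this curve is tight at every point; (ii) determine the corresponding curve for i.i.d. lifetimes within 0.7% on reliable channels and 6% on lossy ones, and show that its constant tends to $1$ instead of $1/2$ as the loss vanishes; and (iii) show that the supremum of the reward gain is exactly $1/2$ for stationary lifetimes and between $0.357$ and $0.359$ for i.i.d. lifetimes, at every channel success probability. The extremal examples let the maximum lifetime and the transmission cost grow.

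## I. Introduction

A battery-powered sensor that feeds a remote controller must choose its transmission times with care. The simplest design uses a timer. A more ambitious one predicts how long each sample will remain useful and transmits accordingly. Such predictions need a plant model or a trained network, so a designer would like to know in advance what they can buy.

Timer designs are the subject of the *Age of Information* literature [2]. There, a penalty that grows with age leads to periodic or threshold rules, which are evaluated by renewal arguments [3], [4]. Ahmed et al. [1] instead attach an *expiration time* to each sample and view it as an expiring coupon. They study the structure of the optimal schedule, and in a CartPole experiment they gain nearly 50% over periodic transmission. They give no bound on the gain that their framework allows.

Related comparisons exist for particular dynamics. For a scalar Wiener process, event triggering divides the mean squared error of periodic sampling by three [5]. Signal-aware and age-optimal sampling of that process under random delay are compared in [6]. For the $\ell_2$ gain of linear systems, event triggering cannot beat periodic control in both performance and rate, under mild assumptions [7]. These results do not cover expiring samples, for which no constant factor is possible. To our knowledge, the bounds in Table I are the first for this model.

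**Table I.** Limits of expiration-aware scheduling, for any fixed success probability.

| Lifetimes | Infimum of $L^*$ given $L_A\ge\ell$ | Supremum of reward gain |
|---|---|---|
| Stationary | exactly $\ell^2/2$ | exactly $1/2$ |
| I.i.d. | $(1+o(1))\ell^2$ as $\ell\to0$ | between $0.357$ and $0.359$ |

Section II describes two systems with a large gain, Section III gives the model, and Section IV shows that these systems are extremal or nearly so. Proofs are in the appendices.

### Main Contributions

**C1.** For stationary lifetimes, we find the exact frontier between the two losses. A scalar Kalman-filtered plant approaches every point of it.

**C2.** For i.i.d. lifetimes, the setting of the MDP in [1], we prove an inequality that links the outage and delivery rates of any causal policy to the lifetime distribution. It gives an explicit frontier up to 0.7% on reliable channels and 6% on lossy ones. Three lifetime values suffice to come this close.

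**C3.** We determine the largest additive gain, exactly for stationary lifetimes and within $0.002$ for i.i.d. lifetimes.

## II. Two Systems with a Large Gain

The calculations in this section are informal. Appendices B and D make them rigorous, including for lossy channels.

### A. Linear control system with a phased MSE cap

Take a scalar integrator with unit process noise variance and a steady-state Kalman filter with error variance $P$. An estimate from slot $m$ has error variance $P+n-m$ at slot $n$. As in [1, Sec. II-A], it expires when this variance exceeds a cap $\tau_n$.

Cut time into phases by a stationary renewal process whose lengths are $K-1$ or $K$ with equal probability. Let $\tau_n$ be $P$ plus the time elapsed since the current phase began. An estimate is then valid exactly until the end of its phase.

With cost $c$ per packet, sending at the start of each phase loses about $c/K$ per slot. Sending with period $T$ loses about $c/T+T/(2K)$, which is at best $\sqrt{2c/K}$. Thus $L^*\approx L_A^2/2$.

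### B. Case Study 2: I.i.d. coupons on two time scales

Let lifetimes be i.i.d. with values $1\ll k\ll K$. Choose the probability of $K$ so that the long coupons cover a fraction $1-\ell$ of the time. Give the value $k$ a probability of order $1/k$, and let the cost be of order $\ell k$.

An expiration-aware sender pays for frequent updates only in the uncovered periods, so its loss is of order $\ell^2$. An age-based sender cannot recognize those periods. It either pays all the time or gives them up, and it loses about $\ell$.

## III. Coupon-Collector Model and the Age-Based Benchmark

### A. Model components

*Lifetimes.* In slot $n$ the sender holds a sample with remaining lifetime $S_n\in\{1,\dots,K\}$. Lifetimes are **stationary** if $(S_n)$ is a stationary process and
$$S_{n+1}\ge S_n-1. \tag{1}$$
Condition (1) holds whenever the sender keeps its longest-lived sample. Lifetimes are **i.i.d.** if, in addition,
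$$S_{n+1}=\max\{S_n-1,X_{n+1}\} \tag{2}$$
for i.i.d. $X_n\in\{1,\dots,K\}$. This is the sender of [1, Sec. III], known in probability as a random exchange process [8].

*Transitions.* The sender chooses $a_n\in\{0,1\}$. The channel variables $Z_n$ are i.i.d. Bernoulli with mean $p\in(0,1]$, independent of the lifetimes. A *delivery* occurs when $a_nZ_n=1$. The receiver's timer starts at $R_0=0$. It becomes $R_n=S_n$ on a delivery and $R_n=(R_{n-1}-1)^+$ otherwise. A slot with $R_n=0$ is an *outage*.

*Objective.* We normalize the reward for a valid slot to 1 and charge $c>0$ per attempt. One minus the average reward of a policy $\pi$ is its loss,
$$L(\pi)=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\big[\mathbf 1\{R_i=0\}+c\,a_i\big]. \tag{3}$$

### B. Policy classes

A causal policy may use the lifetimes seen so far, the clock, its past actions and their outcomes, and private randomness. An **age-based** policy may use all of these except the lifetimes, and it does not see $S_n$ or $R_n$. Periodic and age-threshold rules are examples. Both classes transmit the same buffered sample.

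Let $L^*$ and $L_A$ be the infimal losses of the two classes. Then $L^*\le L_A\le1$, and the reward gain is $L_A-L^*$. For $\ell\in(0,1]$ and fixed $p$, define the *frontier*
$$f_{\rm st}(\ell,p)=\inf\{L^*:L_A\ge\ell\},$$
where the infimum runs over all $K$, all $c>0$ and all stationary lifetimes. Define $f_{\rm iid}(\ell,p)$ in the same way for i.i.d. lifetimes.

Write $q=1-p$, and let $C=c/p$ be the expected cost per delivery. Given a policy, choose a sequence of horizons along which the expected numbers of outages and deliveries per slot converge. Call the limits $o$ and $\nu$. Since $Z_n$ is independent of $a_n$,
$$L(\pi)\ge o+C\nu. \tag{4}$$

## IV. Limits of Expiration-Aware Scheduling

We first describe the age-based benchmark. Let $S$ have the law of $S_n$, and let $N$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $1/p$. For integers $j$, put
$$G(j)=\mathbb P(S\le j),\qquad \tilde G(j)=\mathbb P(S\le j+N-1).$$

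**Lemma 1.** *Let lifetimes be stationary and $\ell\in(0,1]$.*

*(i) If $C\ge\sum_{j\ge0}(\ell-G(j))^+$, then $L_A\ge\ell$.*

*(ii) If $L_A\ge\ell>\tilde G(0)$, then for every real $x$,*
$$C\ge\Xi(x):=\mathbb E\big[\ell(x+N)-(x+N-S)^+\big]. \tag{5}$$
*For integers $k\ge0$,*
$$\Xi(k)=\frac{\ell-\tilde G(0)}p+\sum_{j=1}^k\big(\ell-\tilde G(j)\big). \tag{6}$$

*Proof.* See Appendix A.

This is the usual renewal calculation [3], [4], with $G$ as the age penalty. Combined with a count of the slots that one delivery can serve, it gives the first frontier.

**Theorem 1 (Square law).** *For all $\ell,p\in(0,1]$,*
$$f_{\rm st}(\ell,p)=\ell^2/2.$$
*In particular, $L^*\ge L_A^2/2$ for stationary lifetimes. This bound also holds for policies that know all future lifetimes.*

*Proof.* See Appendix B.

**Remark 1 (Relative gains).** A 50% increase over the best age-based reward requires $1-L_A^2/2\ge\frac32(1-L_A)$. It is therefore possible only if that reward is at most $(\sqrt5-1)/2$. On the other hand, the case $\ell=1$ shows that relative gains have no finite bound. The CartPole experiment of [1] uses a tracking reward rather than (3), so these statements concern the coupon model and not that experiment.

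In Section II-A, a long-lived sample appears just as the previous one expires. Independent arrivals cannot be timed so well. To quantify this, define for $\mu>0$
$$\kappa=\ln\frac{e^\mu-1}{\mu},\qquad \Gamma=\frac1{1-e^{-\mu}}. \tag{7}$$

**Lemma 2.** *Let lifetimes be i.i.d. For every causal policy, every $\mu>0$ and every real $x$, the probability $b=\mathbb P(S\le x)$ satisfies*
$$b^2\le(1+\kappa)\,o\,b+\Gamma\nu\,\mathbb E\big[S\,\mathbf 1\{S\le x\}\big]. \tag{8}$$

*Proof.* See Appendix C.

Roughly, the periods in which the sender holds only short coupons must be paid for by outages or by frequent deliveries. The inequality holds at every level $x$ at once, so it handles lifetimes spread over many time scales.

The ratio $(1+\kappa)/\Gamma$ increases continuously and strictly from $0$ to $\infty$ with $\mu$. For $\ell\in(0,1]$, let $\mu(\ell)$ be the solution of $\ell(1+\kappa)=\Gamma$, and set
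$$\phi(\ell)=\ell^2\big(1-e^{-\mu(\ell)}\big). \tag{9}$$
Appendix D shows that $\phi(\ell)\ge\ell^2(1-e^{-1/\ell})$.

**Theorem 2 (I.i.d. lifetimes).** *For all $\ell,p\in(0,1]$,*
$$(1-\delta)\,\phi(\ell)\le f_{\rm iid}(\ell,p)\le1.007\,\phi(\ell), \tag{10}$$
*where $\delta=0$ if $p=1$, and otherwise*
$$\delta=\frac1{4\max\{9/4,\ \ln(e/\ell)\}^2}<0.05.$$
*Moreover, $f_{\rm iid}(\ell,p)/\ell^2\to1$ as $\ell\to0$, uniformly in $p$.*

*Proof.* See Appendix D.

Thus independence keeps the exponent 2 and doubles the constant at small losses. It also reduces the largest gain.

**Theorem 3 (Largest gain).** *Fix $p\in(0,1]$. The supremum of $L_A-L^*$ over all $K$, $c$ and stationary lifetimes is $1/2$. Over i.i.d. lifetimes, the supremum $\gamma_p$ satisfies*
$$0.3573<\frac{3-2e^{-1/2}}5\le\gamma_p<0.359.$$
*For a reliable channel, $\gamma_1\le0.358$.*

*Proof.* See Appendix E.

The lower bound comes from a simple system. A coupon has lifetime $k$ with probability $1/k$ and lifetime 1 otherwise, and a delivery costs about $k/e$. No age-based policy earns a positive reward. For large $k$, refreshing an empty receiver whenever the sender's timer exceeds $k/2$ earns more than $0.357$.

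## V. Numerical Values

Table II evaluates the formulas for a reliable channel. The last column is the limiting loss $\ell\Lambda(\ell,\kappa)$ of the construction in Appendix D.

**Table II.** Smallest expiration-aware loss when $L_A\ge\ell$, rounded to three decimals.

| $\ell$ | Stationary, exact | I.i.d., lower bound | I.i.d., construction |
|---|---|---|---|
| 1 | 0.500 | 0.642 | 0.643 |
| 0.5 | 0.125 | 0.221 | 0.222 |
| 0.25 | 0.031 | 0.062 | 0.062 |

## VI. Conclusion

In the coupon model with stationary lifetimes, timing transmissions by expiration can reduce a loss $\ell$ to $\ell^2/2$ and no further. With i.i.d. lifetimes the limit is asymptotically $\ell^2$, and the largest reward gain is $0.36$ to two decimals. We have not determined the i.i.d. frontier exactly. In particular, we do not know whether the correction $\delta$ for lossy channels is needed.

## Appendix A: Proof of Lemma 1

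Charging $C$ per delivery instead of $c$ per attempt leaves expected costs unchanged. Under an age-based policy, the delivery times are independent of the lifetimes, so we condition on them. A stretch of $M$ slots that starts with a delivery and contains no other has expected loss
$$C+\sum_{j=0}^{M-1}G(j)=C+\mathbb E(M-S)^+.$$

**(i)** Under the hypothesis, this is at least $\ell M$ for every $M$. Each slot before the first delivery loses $1\ge\ell$. Summing over any horizon proves the claim.

**(ii)** Consider the policy that stays silent for $k\ge0$ slots after each delivery and then transmits until the next one. Its stretches have i.i.d. lengths distributed as $k+N$. By the renewal-reward theorem,
$$\ell\le\frac{C+\mathbb E(k+N-S)^+}{\mathbb E(k+N)},$$
which is (5) at $x=k$.

For every integer $j$, the function $\Xi$ is affine on $[j-1,j]$ with slope $\ell-\tilde G(j)$. This extends (5) to all $x\ge0$. The slope is positive for $j\le0$, which covers $x<0$. Finally,
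$$\Xi(0)=\sum_{j\ge0}q^j(\ell-G(j))=\frac{\ell-\tilde G(0)}p,$$
and adding the slopes gives (6). ∎

## Appendix B: Proof of Theorem 1

Steps 1 and 2 prove the lower bound. They allow the policy to know all lifetimes in advance. Steps 3 and 4 prove tightness.

**Step 1: Counting slots.** Let $n-j$ be the last slot up to $n$ with $Z_{n-j}=1$. By (1), $R_n\le(S_{n-j}-j)^+$. If there is no such slot, then $R_n=0$. Hence $\mathbb P(R_n\le k)\ge\tilde G(k)$ for every integer $k\ge0$.

Each delivery accounts for at most $k$ slots with $1\le R_n\le k$. Averaging over time gives
$$\tilde G(k)\le o+\nu k. \tag{11}$$

**Step 2: The lower bound.** Suppose $L_A\ge\ell$. If $o\ge\ell$, the bound follows from (4). Otherwise put $z=\ell-o>0$. Taking $k=0$ in (11) shows that Lemma 1(ii) applies. Taking $k=K$ shows that $\nu>0$. By (6) and (11),
$$C\ge\frac zp+\sum_{j\ge1}(z-\nu j)^+.$$
The trapezoid rule overestimates the integral of the convex function $t\mapsto(z-\nu t)^+$. So the sum is at least $z^2/(2\nu)-z/2$, and
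$$C\nu\ge\frac{z^2}2+\Big(\frac1p-\frac12\Big)\nu z. \tag{12}$$
Therefore $o+C\nu\ge\ell-z+z^2/2\ge\ell^2/2$, because $z\le\ell\le1$.

**Step 3: Retransmission.** Consider a schedule that depends only on the lifetimes and has long-run outage and transmission rates $o_0,\nu_0$ on a reliable channel. On a lossy channel, transmit from each scheduled slot until the first success. Each such burst lasts $1/p$ slots on average. Outside the bursts, (1) shows that the receiver's timer is at least its value on the reliable channel. The loss is thus at most
$$o_0+(C+1/p)\nu_0. \tag{13}$$

**Step 4: The example.** In Section II-A, $S_n$ is the number of slots left in the current phase, including slot $n$. Its law has $\mathbb P(S=j)=1/(K-\frac12)$ for $1\le j<K$. Hence $G(j)\ge\min\{1,j/K\}$, and
$$\sum_{j\ge0}(\ell-G(j))^+\le\ell+K\ell^2/2.$$
Set $C=\ell+K\ell^2/2$. Lemma 1(i) gives $L_A\ge\ell$.

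Sending at the start of each phase has $o_0=0$ and $\nu_0=1/(K-\frac12)$. By (13),
$$L^*\le\frac{\ell+K\ell^2/2+1/p}{K-1/2},$$
which tends to $\ell^2/2$ as $K\to\infty$. ∎

## Appendix C: Proof of Lemma 2

We truncate the lifetimes, choose a threshold for the truncated system, and build a potential function. The threshold plays the role of a reservation value in optimal search [9]. Comparing a log-concave function with an exponential is a standard device of reliability theory [10].

From (7), for every real $w$,
$$\xi(w):=\Gamma(w-1+e^{-w})-(w-1+e^{-\kappa})=\frac{e^{\mu-w}-1+w-\mu}{e^\mu-1}\ge0. \tag{14}$$

**Step 1: Truncation.** We may assume $b>0$. Put $y=\lfloor x\rfloor$, and let $F$ be the distribution function of $X_n$. By (2), $S$ has the law of $\max_{j\ge0}(X_j-j)$, so $G(k)=\prod_{j\ge k}F(j)$.

Let $\bar X_0,\bar X_1,\dots$ be independent copies of $\min\{X_n,y\}$, with distribution function $F_y$. Put $Y=\max_{j\ge0}(\bar X_j-j)$. For $k\le y$,
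$$\mathbb P(Y\le k)=\prod_{j=k}^{y-1}F(j)=\frac{G(k)}{G(y)}.$$
Thus $Y$ has the law of $S$ given $S\le y$. It suffices to prove
$$b\le(1+\kappa)o+\Gamma\nu\,\mathbb EY. \tag{15}$$

**Step 2: A threshold.** We find $\theta>0$ such that
$$\mathbb E(\bar X_0-\theta)^+\le\kappa,\qquad \mathbb E\max\{Y,\theta\}\le\Gamma\,\mathbb EY. \tag{16}$$
Let $k_0$ be the least possible value of $\bar X_0$. For $t\ge k_0$, define
$$g(t)=\exp\int_t^\infty\ln F_y(u)\,du.$$
This function is continuous, nondecreasing and log-concave. It equals $\mathbb P(Y\le t)$ at integers, so $\mathbb P(Y\le t)\le g(t)$ for all $t\ge k_0$.

Let $\theta$ be the least $t\ge k_0$ with $g(t)\ge e^{-\kappa}$. Since $1-F_y\le-\ln F_y$,
$$\mathbb E(\bar X_0-\theta)^+=\int_\theta^\infty(1-F_y(u))\,du\le-\ln g(\theta)\le\kappa.$$

If $\theta=k_0$, then $Y\ge\theta$ and the second part of (16) is immediate. Otherwise $g(\theta)=e^{-\kappa}$, and the right derivative $a$ of $\ln g$ at $\theta$ is positive. Put $w=\kappa+a\theta$. Log-concavity and $Y\ge k_0$ give $\mathbb P(Y\le t)\le\min\{1,e^{at-w}\}$ for all $t\ge0$. Integrating,
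$$\mathbb E(\theta-Y)^+\le\frac{e^{-\kappa}-e^{-w}}a,\qquad \mathbb EY\ge\frac{w-1+e^{-w}}a.$$
Hence $(\Gamma-1)\mathbb EY-\mathbb E(\theta-Y)^+\ge\xi(w)/a\ge0$, which proves (16).

**Step 3: A potential.** For integers $0\le u\le s\le y$, define
$$\Phi(u,s)=\mathbb E\max\{s,\ u+\theta,\ 1+\bar X_1,\dots,u+\bar X_u\}.$$
It is nondecreasing in $u$ and has three further properties.

(a) If $u\ge1$, then $\mathbb E\,\Phi(u-1,\max\{s-1,\bar X_0\})=\Phi(u,s)-1$. This follows by relabeling the i.i.d. variables.

(b) We have $\mathbb E\,\Phi(0,\max\{s-1,\bar X_0\})\le\Phi(0,s)+\kappa$. This follows from $\Phi(0,s)=\max\{s,\theta\}$ and (16).

(c) We have $\Phi(s,s)-\Phi(u,s)\le\Gamma\,\mathbb EY$. Indeed, $\Phi(u,s)\ge s$, while $\Phi(s,s)\le s+\mathbb E\max\{Y,\theta\}$.

**Step 4: Drift.** In the original system, put $V_n=\Phi(\min\{R_n,y\},\min\{S_n,y\})$. Split the move to slot $n+1$ into two parts. First the timers age and the new coupon arrives. Then a delivery may occur.

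By causality, $X_{n+1}$ is independent of $(R_n,S_n)$. If $S_n\le y$, properties (a) and (b) apply to the first part. Its expected change is $-1$ when $R_n>0$, and at most $\kappa$ when $R_n=0$. If $S_n>y$, the second argument of $\Phi$ stays at $y$ and the first does not increase, so the change is at most $0$. Property (c) bounds the second part. Altogether,
$$\mathbb E[V_{n+1}-V_n]\le-b+(1+\kappa)\mathbb P(R_n=0)+\Gamma\,\mathbb EY\;\mathbb P(a_{n+1}Z_{n+1}=1).$$
Since $V_n$ is bounded, averaging over $n$ gives (15). ∎

## Appendix D: Proof of Theorem 2

Throughout, $\mu=\mu(\ell)$ and $\phi=\phi(\ell)=\ell^2/\Gamma=\ell/(1+\kappa)$. Step 1 records some constants. Steps 2–4 prove the lower bound, and Steps 5–7 prove the upper bound.

**Step 1: Constants.** Let $J(\mu)=(1+\kappa)/\Gamma$ and $\mu_1=\mu(1)$. To four decimals, $J(1.0273)=0.9998$ and $J(1.03)=1.0023$. Hence $1.0273<\mu_1<1.03$ and $0.357<e^{-\mu_1}<0.358$.

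Differentiation gives $J'=1-e^{-\mu}(e^\kappa-1-\kappa)\le1$. Therefore $\mu\ge\mu_1+1/\ell-1\ge1/\ell$, which proves the bound stated after (9). Since $\kappa$ increases, $\Gamma$ decreases, and $1+\kappa=\Gamma$ at $\mu_1$,
$$e^{-\mu}\le0.358\,e^{1-1/\ell},\qquad \Gamma<1.558,\qquad 1+\kappa>1.555. \tag{17}$$

**Step 2: Combining the two lemmas.** Suppose $L_A\ge\ell$, and fix a causal policy. We may assume $o<\ell$. As in Appendix B, $\nu>0$ and Lemma 1(ii) applies. Put $\alpha=(1+\kappa)o$ and $\beta=\Gamma\nu$.

For real $x$, write $u=(\alpha+\beta x)/2$ and $b=\mathbb P(S\le x)$. By Lemma 2,
$$\beta\,\mathbb E(x-S)^+\le2ub-b^2\le2u-1+\big((1-u)^+\big)^2,$$
where the last step maximizes over $b\le1$. Apply this at $x+N$ and substitute into (5). Since $\alpha\ell=\Gamma o$,
$$\Gamma(o+C\nu)\ge\mathbb E\,H(U),\qquad U=\frac{\alpha+\beta(x+N)}2, \tag{18}$$
where $H(u)=1-2(1-\ell)u-((1-u)^+)^2$ is concave. The choice of $x$ makes $\mathbb EU$ arbitrary.

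If $p=1$, take $U=\ell$. Then $H(\ell)=\ell^2$, so $o+C\nu\ge\phi$.

**Step 3: The effect of packet losses.** Let $p<1$ and $\lambda=-\ln q$. Fix any $h\ge\Gamma\nu/(2\lambda)$, and let $d\ge0$ solve
$$h(d-1+e^{-d})=1-\ell. \tag{19}$$
We claim that
$$\Gamma(o+C\nu)\ge\ell^2-h^2(1-e^{-d})^2. \tag{20}$$

Write $N=\lceil W/\lambda\rceil$, where $W$ is exponential with mean 1. By memorylessness, $N-W/\lambda$ is independent of $N$. Hence $\mathbb E[(W-1)/\lambda\mid N]=N-\mathbb EN$. Jensen's inequality gives
$$\mathbb E\,H(U)\ge\mathbb E\,H\Big(\mathbb EU+\frac\beta{2\lambda}(W-1)\Big).$$
The map $t\mapsto\mathbb E\,H(\mathbb EU+t(W-1))$ is concave and maximal at $0$. We may therefore replace $\beta/(2\lambda)$ by $h$ in this lower bound.

Choose $\mathbb EU=1+h(1-d)$. Using $\mathbb E((d-W)^+)^2=(d-1)^2+1-2e^{-d}$, the lower bound becomes
$$\ell^2-\big(1-\ell-h(d-1)\big)^2-h^2(1-2e^{-d}).$$
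By (19), this is the right side of (20).

**Step 4: Bounding the delivery rate.** The series $\tilde G(k)=\sum_{j\ge0}pq^jG(k+j)$ gives $q^k\tilde G(k)\le\tilde G(0)\le o$. In particular, $o>0$. By (6),
$$C\ge\ell k+\frac{\ell-oq^{-k}}p\qquad(k=0,1,\dots).$$
Write $o=\ell q^{k+t}$ with $k$ an integer and $0\le t<1$. Concavity gives $1-q^t\ge pt$, so
$$C\ge\ell(k+t)=\frac\ell\lambda\ln\frac\ell o. \tag{21}$$

We may assume $o+C\nu<\phi$. Put $\zeta=o/\phi\in(0,1)$ and $B=\max\{9/4,\ln(e/\ell)\}$. Then
$$B-1-\ln B\le\ln(1+\kappa).$$
For $B=9/4$, this follows from (17) and $5/4-\ln(9/4)<0.44<\ln1.555$. For $B=\ln(e/\ell)$, it follows from $1+\kappa\ge1/\ell$. Together with $\ln(B\zeta)\le B\zeta-1$, it yields
$$\ln\frac\ell o=\ln\frac{1+\kappa}\zeta\ge B(1-\zeta).$$
Since $C\nu<\phi(1-\zeta)$, inequality (21) gives $\Gamma\nu/(2\lambda)\le\ell/(2B)$. Taking $h=\ell/(2B)$ in (20) proves $o+C\nu\ge(1-\delta)\phi$.

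**Step 5: Two lifetime values.** Fix $t>0$ and a large even integer $k$. In the *base system*, a coupon has lifetime $k$ with probability $2t/k$ and lifetime 1 otherwise. Its sender timer is $S^0=\max\{1,k-A\}$, where $A$ is the age of the newest $k$-coupon. As $k\to\infty$, $A/k$ converges in law to an exponential variable of rate $2t$. Set $C=\ell\,\mathbb ES^0$, so that
$$\frac Ck\to\ell\,\frac{2t-1+e^{-2t}}{2t}.$$

On a reliable channel, transmit exactly when the receiver would otherwise be empty and $S^0_n>k/2$. Start a cycle whenever a delivered coupon expires. If $A<k/2$ at that moment, a coupon with timer $k-A$ is delivered at once. Otherwise the receiver waits $k/(2t)$ slots on average and then gets timer $k$.

Every delivered timer exceeds $k/2$. So the $k/2$ slots inspected at the start of the next cycle all come after the delivery, and the cycles are i.i.d. Divided by $k$, the mean outage per cycle and the mean delivered timer tend to
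$$\frac{e^{-t}}{2t}\qquad\text{and}\qquad1-\frac{1-(1+t)e^{-t}}{2t}.$$
The transmission rate is at most $2/k$. By the renewal-reward theorem and (13), for fixed $p$ the base system has a policy whose loss $L_0$ satisfies
$$\limsup_{k\to\infty}L_0\le\Lambda(\ell,t):=\frac{e^{-t}+\ell(2t-1+e^{-2t})}{2t-1+(2+t)e^{-t}}. \tag{22}$$

**Step 6: Adding rare long coupons.** Keep $k$ and $C$ fixed, and take $K>k$. Independently in each slot, replace the base lifetime by $K$ with probability $\varrho=1-\ell^{1/K}$. Let $G_0$ be the distribution function of $S^0$. The product formula in Appendix C gives, for $0\le j\le K$,
$$G(j)=(1-\varrho)^{K-j}G_0(j)\ge\ell\,G_0(j).$$
Thus $\sum_j(\ell-G(j))^+\le\ell\,\mathbb ES^0=C$, and $L_A\ge\ell$ by Lemma 1(i).

Call a slot *covered* if a long coupon arrived in it or in the preceding $K-1$ slots. A slot is uncovered with probability $\ell$. Use the following policy.

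- In a covered slot, transmit if the newest long coupon has not yet been delivered. The expected loss is at most $(1+c)/p$ per long coupon.
- On each maximal run of uncovered slots, restart the base policy as if the receiver were empty. There $S_n=S^0_n$, and the true receiver timer is at least the simulated one.

The runs are independent of the base lifetimes and the channel, and they start at rate at most $\varrho$. For each $\varepsilon>0$, the definition of $L_0$ gives a constant $M_\varepsilon$, independent of $K$, such that a run of length $n$ loses at most $n(L_0+\varepsilon)+M_\varepsilon$ in expectation. Hence
$$L^*\le\ell(L_0+\varepsilon)+\varrho\big(M_\varepsilon+(1+c)/p\big).$$
Let $K\to\infty$, then $\varepsilon\to0$, then $k\to\infty$. For every $t>0$,
$$f_{\rm iid}(\ell,p)\le\ell\,\Lambda(\ell,t). \tag{23}$$

**Step 7: Comparing the bounds.** Take $t=\kappa$, and put $D=2\kappa-1+(2+\kappa)e^{-\kappa}$. By (14) and $\ell(1+\kappa)=\Gamma$,
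$$\ell\,\Lambda(\ell,\kappa)=\phi\cdot\big(1+\xi(2\kappa)/D\big).$$
The inequalities $1\le(\sinh s)/s\le e^{s^2/6}$ give
$$0\le2\kappa-\mu=2\ln\frac{\sinh(\mu/2)}{\mu/2}\le\frac{\mu^2}{12}.$$
Since $e^{-s}-1+s\le s^2/2$ for $s\ge0$, identity (14) yields $(e^\mu-1)\xi(2\kappa)\le\mu^4/288$. Using $2\kappa\ge\mu$ again,
$$(e^\mu-1)D\ge(\mu-1)(e^\mu-1)+2\mu+\frac{\mu^2}2=\mu+\mu^2+\sum_{n\ge3}\frac{n-1}{n!}\mu^n.$$
Apply the AM–GM inequality to the terms of degrees 2 and 6, and to those of degrees 3 and 5. With the term of degree 4, the right side is at least
$$\Big(\frac16+\frac2{\sqrt{90}}+\frac18\Big)\mu^4>\frac{\mu^4}2.$$
So $\xi(2\kappa)/D<1/144<0.007$, which completes (10).

As $\ell\to0$, we have $\mu\to\infty$, and the same estimates give $\xi(2\kappa)/D\to0$. Also $\delta\to0$ and $\phi/\ell^2\to1$. These bounds are uniform in $p$. ∎

## Appendix E: Proof of Theorem 3

**Stationary lifetimes.** Theorem 1 gives $L_A-L^*\le L_A-L_A^2/2\le1/2$. Its case $\ell=1$ shows that the supremum is $1/2$.

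**I.i.d. lifetimes, lower bound.** Take $\ell=1$ and $t=1/2$ in (23). Then
$$\gamma_p\ge1-\Lambda(1,\tfrac12)=\frac{3-2e^{-1/2}}5.$$

**I.i.d. lifetimes, reliable channel.** Put $\ell=L_A$, which we may assume is positive. By (17),
$$\ell-\phi(\ell)\le\psi(\ell):=\ell-\ell^2+0.358\,\ell^2e^{1-1/\ell}.$$
Since $(2+2/\ell+1/\ell^2)e^{-1/\ell}\le2$, we have $\psi''\le-2+0.716e<0$. The tangent at $\ell=1$ therefore gives
$$\ell-\phi(\ell)\le0.358-0.074(1-\ell). \tag{24}$$
With Theorem 2, this proves $\gamma_1\le0.358$.

**I.i.d. lifetimes, lossy channel.** Fix a causal policy. By (4), its gain is at most $\Delta=\ell-o-C\nu$. We may assume $\Delta>0.358$, so $z=\ell-o>0$. Put $v=(1/p-1/2)\nu$. By (12),
$$\Delta\le(1-v)z-z^2/2\le\tfrac12\big((1-v)^+\big)^2,$$
which forces $v<0.154$.

Since $1/p-1/2=\frac12\coth(\lambda/2)\ge1/\lambda$, we may use $h=0.077\,\Gamma$ in (20). By (17), $h<0.12$. Combining (19), (20) and (24),
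$$\Delta\le0.358+h\Big[0.077(1-e^{-d})^2-0.074(d-1+e^{-d})\Big].$$
The derivative of the bracket in $d$ is $(1-e^{-d})(0.154e^{-d}-0.074)$. Its maximum over $d\ge0$ is thus at $e^{-d}=37/77$, where it equals
$$0.077\Big(\frac{40}{77}\Big)^2-0.074\Big(\ln\frac{77}{37}-\frac{40}{77}\Big)<0.006.$$
Hence $\Delta<0.3588$, and $\gamma_p<0.359$. ∎
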